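# A Square-Root Law for the Quantum Communication Complexity of Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belovs, Castellanos, Le Gall, Malod and Sherstov showed that quantum messages give a quadratic saving for one two-party testing problem on classical samples: closeness testing of distributions with low $l_2$-norm. We show that this saving is a general law. For every label-invariant problem about two distributions over $[n]$, and every number $t$ of samples, the quantum communication complexity is the square root of the classical one. Every classical protocol can be sped up quadratically, and no quantum protocol does better. The law holds up to a slack $\eta$ in the promise, the error and the relative sample size, and a factor $\mathrm{poly}(\log(nt)/\eta)$ in the communication. We also prove it for non-tolerant problems on distributions without large probabilities, and for arbitrary problems on paired samples over a small alphabet. The main tool is a bound on the Fisher information of interactive classical protocols.

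## 1 Introduction

**Background.** In two-party distribution testing, introduced by Andoni, Malkin and Nosatzki [AMN19], Alice holds $t$ samples from a distribution $p$ over $[n]$ and Bob holds $t$ samples from a distribution $q$. They want to decide a property of $(p,q)$ with little communication. For closeness testing with a constant distance parameter, the classical cost is $\tilde\Theta(n^2/t^2)$ bits [AMN19]. Belovs, Castellanos, Le Gall, Malod and Sherstov [BCLMS20] proved that the quantum cost is $\tilde\Theta(n/t)$ qubits for distributions of low $l_2$-norm. Their comparison is a fair one, because both kinds of protocol see the same classical data.

This raises two questions. Which testing problems on classical samples benefit from quantum communication, and by how much? For general communication problems, the answer ranges from no advantage at all to an exponential one [Raz99].

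**Our results.** We answer both questions for problems that do not depend on the names of the domain elements. A *task* is a pair $\mathcal T=(\mathcal T_0,\mathcal T_1)$ of sets of pairs $(p,q)$, and the correct answer on $\mathcal T_b$ is $b$. The task is *label-invariant* if both sets are closed under applying one permutation of $[n]$ to $p$ and $q$.

Let $R_{t,\gamma}(\mathcal T)$ and $Q_{t,\gamma}(\mathcal T)$ be the classical and quantum communication complexities with $t$ samples per player and error at most $\gamma$. Let $\mathcal T^\eta_b$ be the set of pairs within distance $\eta$ of $\mathcal T_b$, in the metric $\|p-p'\|_1+\|q-q'\|_1$. Throughout, $0<\eta\le 1/20$ and $t'=\lceil(1+\eta)t\rceil$.

**Theorem 1.** *For every label-invariant task $\mathcal T$ and all $t,\gamma,\eta$,*
$$Q_{t',\gamma+\eta}(\mathcal T)\le K\sqrt{R_{t,\gamma}(\mathcal T^\eta)}\qquad\text{and}\qquad R_{t',\gamma+\eta}(\mathcal T)\le K\,Q_{t,\gamma}(\mathcal T^\eta)^2,$$
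*where $K=(\log(nt)/\eta)^{O(1)}$.*

No assumption is made on the distributions. The theorem covers tolerant testing of any label-invariant property, and estimation of the $l_1$-distance, the Hellinger distance or the Jensen–Shannon divergence. It matters that the sample size grows only by a factor $1+\eta$. Estimating the $l_1$-distance takes $\Theta(n/\log n)$ samples [VV11], and a logarithmic factor more would let the players learn their distributions locally.

When no probability is much larger than $1/t$, tolerance is not needed. Say that $\mathcal T'$ *absorbs deletions from* $\mathcal T$ if the following holds for every $(p,q)\in\mathcal T_b$. Delete each element of $[n]$ independently with probability $\eta^3$, and condition $p$ and $q$ on the remaining set. Then the new pair lies in $\mathcal T'_b$ with probability at least $1-\eta/2$.

**Theorem 2.** *Let $\mathcal T,\mathcal T'$ be label-invariant tasks, and suppose that all probabilities occurring in $\mathcal T$ are at most $L/t$, where $L\ge1$. With $K=(L\log(nt)/\eta)^{O(1)}$, we have $R_{t,\gamma+\eta}(\mathcal T)\le K\,Q_{t,\gamma}(\mathcal T)^2$. If $\mathcal T'$ absorbs deletions from $\mathcal T$, then also $Q_{t',\gamma+\eta}(\mathcal T)\le K\sqrt{R_{t,\gamma}(\mathcal T')}$.*

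Closeness testing with distance $(1-\eta)\epsilon$ absorbs deletions from closeness testing with distance $\epsilon$. The hard instances of [AMN19] have $L=O(1)$. For such distributions, both bounds of [BCLMS20] therefore follow from the classical bounds as a black box, up to logarithmic factors.

In the *paired* model, $t$ pairs are drawn independently from a distribution on $[k]\times[k]$. Alice gets the first coordinates and Bob the second. A task is any two sets of such distributions. Here we need neither symmetry nor tolerance.

**Theorem 3.** *Every task $\mathcal T$ in the paired model satisfies $Q_{t',\gamma+\eta}(\mathcal T)\le K\sqrt{R_{t,\gamma}(\mathcal T)}$ and $R_{t,\gamma+\eta}(\mathcal T)\le K\,Q_{t,\gamma}(\mathcal T)^2$, where $K=(k\log t/\eta)^{O(1)}$.*

All three results come from one simulation theorem. Let $\Pi$ be a protocol on pairs of strings of equal length at most $n$, over alphabets of size at most $k$, with any finite set of outputs. The *shuffled* protocol first applies a common random permutation to the positions. The *$\rho$-thinned* protocol uses public coins to delete each position independently with probability $\rho$, and then runs the shuffled protocol. To *simulate within $\tau$* means to reproduce the output distribution within total variation distance $\tau$, on every input of length $n$.

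**Theorem 4.** *Let $\Pi$ have cost $C$, and let $\tau,\rho\in(0,1/2]$.*

1. *If $\Pi$ is classical, its $\rho$-thinned version can be simulated within $\tau$ using $\sqrt C\cdot\mathrm{poly}(k,\log n,1/\tau,1/\rho)$ qubits.*
2. *If $\Pi$ is quantum, its shuffled version can be simulated within $\tau$ using $C^2\cdot\mathrm{poly}(k,\log n,1/\tau)$ bits.*

Appendix A shows that the slack, the label invariance and the polynomial dependence on $k$ cannot be removed.

**Overview of our main techniques.** A shuffled protocol sees only the contingency table of the two strings. In a suitable distance, this table can be learned to accuracy $\delta$ with about $1/\delta^2$ bits or $1/\delta$ qubits (Section 3). We show that no protocol can separate two tables at distance $\delta$ much more cheaply, provided that classical protocols are thinned (Sections 4 and 5). Any protocol can thus be replaced by the learner of the other model, followed by a local computation.

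The difference of two tables decomposes into cycles of a bipartite graph. Cycles of length four correspond to Gap-Hamming and Disjointness. Longer cycles need not contain any full $2\times2$ rectangle, so the usual reductions and cut-and-paste arguments do not apply directly. Our main technical result, Lemma 9, treats all cycles at once. It subtracts from the statistical score a correction that the transcript cannot see. What remains is a sum of orthogonal terms, each controlled by the information revealed about one sample.

Section 6 then encodes samples over $[n]$ as strings over an alphabet of polylogarithmic size.

**Relation with known results on symmetric problems.** Permutation-invariant functions were studied by Ghazi, Kamath and Sudan [GKS16]. Guan, Huang, Yao and Ye [GHYY25] showed that over a binary alphabet their quantum advantage is at most quadratic, up to logarithmic factors.

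The closest work is that of Huang and Ye [HY26], who prove $R=O_k(Q^2\log n)$ for each fixed alphabet size $k$. Several ingredients used here are theirs:

- measuring tables against cuts;
- estimating a cell from empty and singleton subsamples;
- decomposing along a maximum spanning tree;
- passing from juntas to the degree bound of [NW99], in the spirit of Razborov [Razb03].

Their protocols treat each of the $2^{\Theta(k)}$ cuts separately, which is too costly for our alphabets. We use one sketch for all cuts, and we replace the multislice contraction theorem that they invoke by an explicit estimate. Part 2 of Theorem 4 thereby gives $R\le Q^2\,\mathrm{poly}(k,\log n)$ for all permutation-invariant partial functions.

These works limit the quantum advantage. Part 1 of Theorem 4 says that the full advantage is always attained, which is false for worst-case permutation-invariant functions. Lemma 9 extends the bounds of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] and Liu [Liu21] on estimating the correlation of two bits. Its proof uses the conditioning of [BBCR13] and the Hellinger-distance method of [BJKS04]. Treating heavy and light elements separately goes back to [BFRSW13, Val11].

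**Open problem.** We do not know whether the law holds for non-tolerant testing of every label-invariant property when large probabilities are allowed. We have not optimized the exponents in $K$, and our simulations make no claim about local running time.

## 2 Preliminaries

### 2.1 Definitions and Notations

Classical protocols may use public coins, and quantum protocols may use prior entanglement. The protocols that we construct need neither. Bob produces the output. Costs are counted as at least $1$, and a complexity is $\infty$ if no protocol exists. We assume $n,t,k\ge2$. All constants hidden in $O(\cdot)$ are absolute.

Alice's and Bob's alphabets $\mathcal A,\mathcal B$ are disjoint and have size at most $k$. A *cell* is a pair in $\mathcal A\times\mathcal B$, viewed as an edge of the complete bipartite graph. A *table* assigns a nonnegative integer to each cell, and its *margins* are its row and column sums. The table of $(x,y)$ is $N_e=|\{i:(x_i,y_i)=e\}|$.

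For $S\subseteq\mathcal A\cup\mathcal B$, let $\partial S$ be the set of cells with exactly one endpoint in $S$, and let $N(\partial S)$ be their total weight. Put
$$\beta_e=\min\{N(\partial S):e\in\partial S\}.$$
A table $N'$ is *$\delta$-near* $N$ if it has the same margins and $|\sqrt{N'_e}-\sqrt{N_e}|\le\delta\sqrt{\beta_e}$ for every cell $e$.

For a protocol with a binary output, the *profile* $f(N)$ is the acceptance probability of the shuffled protocol on inputs with table $N$. We set $f=0$ on matrices with a negative entry. The thinned protocol accepts with probability
$$g(N)=\mathbb E f(Z),\qquad Z_e\sim\mathrm{Bin}(N_e,1-\rho)\text{ independently}.$$

### 2.2 Cycle Decomposition

A *cycle* $(e,\mathcal P,\chi)$ consists of a cell $e$, a simple path $\mathcal P$ of other cells joining its endpoints, and a matrix $\chi$. The matrix $\chi$ is $+1$ at $e$, alternates between $-1$ and $+1$ along $\mathcal P$, and is zero elsewhere. Its margins are zero, and $|\mathcal P|<2k$.

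Given $N$, fix a spanning tree $T$ of maximum weight. Each $e\notin T$ defines a cycle $(e,\mathcal P_e,\chi_e)$ with $\mathcal P_e\subseteq T$. Let $w_e=\min_{h\in\mathcal P_e}N_h$.

**Lemma 5.** *Let $N'$ be $\delta$-near $N$, and put $\Delta=N'-N$ and $\kappa=k\delta\le1$. Then $\Delta=\sum_{e\notin T}\Delta_e\chi_e$. For $e\notin T$ and $h\in T$,*
$$N_e\le w_e,\qquad |\sqrt{N'_e}-\sqrt{N_e}|\le\kappa\sqrt{w_e},\qquad|\sqrt{N'_h}-\sqrt{N_h}|\le\kappa\sqrt{N_h}.$$
*In particular $|\Delta_e|\le3\kappa w_e$, so $w_e\ge1/(3\kappa)$ whenever $\Delta_e\ne0$.*

*Proof.* A matrix supported on a tree is determined by its margins, as one sees by removing leaves. This gives the decomposition. Removing $h$ from $T$ defines a cut, and by maximality of $T$ every cell in that cut has weight at most $N_h$. The cut contains $h$ and every $e$ with $h\in\mathcal P_e$. Hence $N_e\le w_e$, $\beta_h\le k^2N_h$ and $\beta_e\le k^2w_e$. The claims follow. ∎

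### 2.3 Known Tools

**(F1)** [LS09] The matrix of acceptance probabilities of a quantum protocol of cost $C$ on $\mathcal X\times\mathcal Y$ has trace norm at most $2^{O(C)}\sqrt{|\mathcal X||\mathcal Y|}$.

**(F2)** [NW99] Let $0\le j<j'\le m/2$ be integers. Suppose that a real polynomial lies in $[-1/5,6/5]$ on $\{0,\dots,m\}$, is at most $1/5$ at $j$, and is at least $4/5$ at $j'$. Then its degree is
$$\Omega\Big(\sqrt{\tfrac{m}{j'-j}}+\tfrac{\sqrt{j(m-j)}}{j'-j}\Big)=\Omega\Big(\tfrac{\sqrt m}{\sqrt{j'}-\sqrt j}\Big).$$

**(F3)** [BHMT02] If a unitary procedure accepts with probability $\pi$, then $O(1/\delta)$ calls to it and its inverse estimate $\sqrt\pi$ within $\delta$, with probability at least $2/3$.

**(F4)** Two integer translates of binomial variables, with means $\mu,\mu'$ and standard deviations $\sigma,\sigma'$, are at total variation distance $O\big((1+|\mu-\mu'|+|\sigma-\sigma'|)/\sigma\big)$. Indeed, a binomial is within $O(1/\sigma)$ of the rounded normal with its mean and variance [CGS11, Theorem 7.1], and it remains to compare two normals.

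## 3 Universal Protocol

In this section we derive Theorem 4 from three propositions and prove the first of them.

### 3.1 Description of the Whole Protocol

**Proposition 6.** *Let $0<\delta\le1$. With probability $1-\tau$, Bob can find a table that is $\delta$-near the table of the input, using $\delta^{-2}\,\mathrm{poly}(k,\log(n/\tau))$ bits or $\delta^{-1}\,\mathrm{poly}(k,\log(n/\tau))$ qubits.*

In the next two statements, $N$ has total $n$ and $N'$ is $\delta$-near $N$.

**Proposition 7.** *For a classical protocol of cost $C$, we have $|g(N)-g(N')|\le\tau$ whenever $1/\delta\ge\sqrt C\cdot\mathrm{poly}(k,\log n,1/\tau,1/\rho)$.*

**Proposition 8.** *For a quantum protocol of cost $C$, we have $|f(N)-f(N')|\le\tau$ whenever $1/\delta\ge C\cdot\mathrm{poly}(k,\log n,1/\tau)$.*

> **Protocol for simulating $\Pi$**
> 1. Fix $\delta$ by Proposition 7 if $\Pi$ is classical, and by Proposition 8 if it is quantum, with error $\tau/2$.
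> 2. In the other model, Bob learns a table $\hat N$ by Proposition 6, with error $\tau/2$.
> 3. Bob samples by himself the output of the thinned (respectively shuffled) protocol on an input with table $\hat N$.

Propositions 7 and 8 apply to every set of outputs, regarded as acceptance. So if $\hat N$ is $\delta$-near the true table, Step 3 is within $\tau/2$ of the correct output distribution. This proves Theorem 4.

### 3.2 Table Approximation

*Proof of Proposition 6.* If $\delta<1/n$, Alice sends her input. Otherwise she first sends her letter counts, so that Bob knows the margins.

*Finding the cuts.* Alice chooses 4-wise independent signs $\varepsilon_i$. She sends their seed and the sums $\sum_{i:x_i=a}\varepsilon_i$ for $a\in\mathcal A$, at cost $O(k\log n)$. For every $S$, Bob can now compute
$$\Big(\sum_i\varepsilon_i\big(\mathbf 1_S(x_i)-\mathbf 1_S(y_i)\big)\Big)^2.$$
This has mean $N(\partial S)$ and variance at most $2N(\partial S)^2$ [AMS99]. Take a median of means over $O(k+\log(1/\tau))$ repetitions. With probability $1-\tau/2$, this gives an integer estimate in $[N(\partial S),2N(\partial S)]$ for all of the at most $4^k$ sets $S$.

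For each cell $e$, Bob announces a set $S_e$ with $e\in\partial S_e$ whose estimate $c_e$ is smallest, together with $c_e$. Then $N(\partial S_e)\le c_e\le2\beta_e$.

*Estimating a cell.* If $c_e=0$, then $N_e=0$ and we set $z_e=0$. Otherwise let $D=\{i:(x_i,y_i)\in\partial S_e\}$. As in [HY26], choose a public set $I$ containing each position independently with probability $r=1/(2c_e)$. Consider two events: $D\cap I$ is empty, or $D\cap I$ is a single position carrying the cell $e$. Their probabilities are
$$\pi_0=(1-r)^{|D|}\ge\tfrac12,\qquad \pi_1=N_e\,r(1-r)^{|D|-1}.$$
Thus $\sqrt{N_e}=\sqrt{2c_e-1}\,\sqrt{\pi_1}/\sqrt{\pi_0}$.

The bit strings $(\mathbf 1_{S_e}(x_i))_{i\in I}$ and $(\mathbf 1_{S_e}(y_i))_{i\in I}$ differ exactly on $D\cap I$. Alice sends $O(\log n)$ random parities of hers. Bob checks them against his string and all its single-bit modifications. If a modification matches, he asks for Alice's letter at that position. This decides both events with error at most $c\delta^2$, for any fixed $c>0$.

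By Hoeffding's inequality and a union bound over the inputs [New91], the coins can be drawn from a fixed list of $\mathrm{poly}(n,k)$ sequences. This changes the probabilities by at most another $c\delta^2$. Their square roots change by at most $\sqrt{2c}\,\delta$ in total. One test, including its seed, costs $O(\log(nk))$ bits.

The frequency $\hat\pi$ of an event of probability $\pi$ in $s$ trials satisfies $\mathbb E(\sqrt{\hat\pi}-\sqrt\pi)^2\le1/s$. So $O(1/\delta^2)$ tests estimate both square roots within a small multiple of $\delta$.

In the quantum case, Bob prepares the uniform superposition of seeds. The players run the test reversibly, apply a phase according to its result, and uncompute it, as in [BCW98]. This costs $O(\log(nk))$ qubits. By (F3), $O(1/\delta)$ such calls suffice.

Taking medians of $O(\log(k/\tau))$ estimates, Bob obtains with probability $1-\tau/2$ numbers $z_e$ such that $|z_e-\sqrt{N_e}|\le\delta\sqrt{c_e}/3$ for all $e$. He outputs any table $\hat N$ with the correct margins that satisfies the same inequalities. One exists, namely $N$. Finally,
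$$\Big|\sqrt{\hat N_e}-\sqrt{N_e}\Big|\le\tfrac23\delta\sqrt{2\beta_e}\le\delta\sqrt{\beta_e}.\qquad∎$$

## 4 Classical Lower Bound

In this section we prove Proposition 7.

### 4.1 Main Technical Result

Fix a cycle $(e,\mathcal P,\chi)$. For $0\le\theta\le1/(4k)$, define a distribution on its cells by
$$P_\theta=\mathbf 1_{\mathcal P}/|\mathcal P|+\theta\chi.$$
Its marginals do not depend on $\theta$. The cell $e$ has probability $\theta$, and each path cell has probability at least $1/(4k)$.

**Lemma 9.** *Let $F(\theta)$ be the acceptance probability of a classical protocol of cost $C$ on $m$ independent pairs $(X_i,Y_i)\sim P_\theta$. Then, for every $m$,*
$$|F(\theta)-F(\theta')|\le O(k^{7/2}\sqrt C)\,|\sqrt\theta-\sqrt{\theta'}|.$$

*Proof.* By averaging over the coins, we may assume that the protocol is deterministic. Let $\Gamma$ be its transcript, including the output. It suffices to show $F'(\theta)^2=O(k^7C/\theta)$ for $\theta>0$. Put $s_i=\chi(X_i,Y_i)/P_\theta(X_i,Y_i)$. These variables are independent with mean zero, and
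$$F'(\theta)=\mathbb E\Big[\mathbf 1_{\rm accept}\sum_i s_i\Big].$$

Let $U_i=(\Gamma,X_{<i},Y_{>i})$. For a cell $h$ of the cycle, let $\nu_{i,h}$ be the law of $U_i$ given $(X_i,Y_i)=h$. The inputs with a given transcript form a rectangle. So once $U_i$ is fixed, one side of the rectangle constrains only $X_{\ge i}$, and the other only $Y_{\le i}$. This has two consequences.

- **(R1)** For each $i$ and $u$, the number $\nu_{i,(a,b)}(u)$ is a nonnegative function of $a$ times a nonnegative function of $b$.
- **(R2)** Given $(U_i,Y_i)$, the variable $X_i$ is independent of $Y_{<i}$. Given $(U_i,X_i)$, the variable $Y_i$ is independent of $X_{>i}$.

Write $d(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$.

*Step 1: correcting the score.* Let $\underline\nu_i(u)=\min_h\nu_{i,h}(u)$, where $h$ ranges over the cycle, and set
$$M_i=s_i\cdot\frac{\underline\nu_i(U_i)}{\nu_{i,(X_i,Y_i)}(U_i)}.$$
For all $u$ and $b$,
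$$\mathbb E\big[M_i\,\mathbf 1\{U_i=u,\ Y_i=b\}\big]=\underline\nu_i(u)\sum_a\chi(a,b)=0.$$
By (R2), and by the symmetric argument,
$$\mathbb E[M_i\mid\Gamma,X_{<i},Y]=0,\qquad\mathbb E[M_i\mid\Gamma,X,Y_{>i}]=0.$$
For $j<i$, both $s_j$ and $M_j$ are functions of $(\Gamma,X_{<i},Y)$. For $j>i$, they are functions of $(\Gamma,X,Y_{>i})$. Hence the variables $s_i-M_i$ are pairwise orthogonal. Also $\mathbb E[\mathbf 1_{\rm accept}M_i]=0$. By Cauchy–Schwarz,
$$
\begin{aligned}
F'(\theta)^2\le\sum_i\mathbb E(s_i-M_i)^2
&=\sum_i\sum_h\frac1{P_\theta(h)}\sum_u\frac{(\nu_{i,h}(u)-\underline\nu_i(u))^2}{\nu_{i,h}(u)}\\
&\le\frac4\theta\sum_i\sum_{h,h'}d(\nu_{i,h},\nu_{i,h'})^2,
\end{aligned}\tag{1}
$$
where $0/0=0$. The last step uses $(v-v')^2/v\le4(\sqrt v-\sqrt{v'})^2$ for $0\le v'\le v$.

*Step 2: the path cells.* Let $I_i=I(X_i;U_i\mid Y_i)+I(Y_i;U_i\mid X_i)$, measured in nats. Since the pairs are independent,
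$$I_i\le I(X_i;\Gamma\mid X_{<i},Y)+I(Y_i;\Gamma\mid X,Y_{>i}).$$
The chain rule gives $\sum_iI_i\le2H(\Gamma)=O(C)$.

Fix $i$ and drop it from $\nu_{i,h}$. Two consecutive path cells $h,h'$ share a letter, say $b\in\mathcal B$. Let $\nu_b$ be the law of $U_i$ given $Y_i=b$. Relative entropy is at least $d^2$, so
$$I_i\ge\frac{d(\nu_h,\nu_b)^2+d(\nu_{h'},\nu_b)^2}{4k}\ge\frac{d(\nu_h,\nu_{h'})^2}{8k}.$$
By the triangle inequality, $d(\nu_h,\nu_{h'})^2=O(k^3I_i)$ for all $h,h'\in\mathcal P$. Let $\omega(u)=\min_{h\in\mathcal P}\nu_h(u)$. Then, for $h\in\mathcal P$,
$$d(\nu_h,\omega)^2\le\sum_{h'\in\mathcal P}d(\nu_h,\nu_{h'})^2=O(k^4I_i).\tag{2}$$

*Step 3: the closing cell.* Applying Step 2 to $e$ would lose a further factor $1/\theta$, so we use (R1) instead. Define $\psi(v,w)=v-w-w\ln(v/w)$ for $v,w>0$, and $\psi(v,0)=v$. We have
$$\psi(v,w)\ge(\sqrt v-\sqrt w)^2,\qquad\text{and}\qquad\psi(v,w)\le2(\sqrt v-\sqrt w)^2\ \text{ if }v\ge w.$$
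To see this for $w>0$, write $v=wr^2$. The first bound is $\ln r\le r-1$. The second is $\ln r\ge(r-1)-(r-1)^2/2$ for $r\ge1$.

Suppose $\omega(u)>0$. The path visits every letter of the cycle, so (R1) gives $\nu_e(u)>0$ and $\sum_h\chi(h)\ln\nu_h(u)=0$. Therefore
$$\sum_h\chi(h)\,\psi(\nu_h(u),\omega(u))=\sum_h\chi(h)\,\nu_h(u).$$
This also holds when $\omega(u)=0$. The right side sums to zero over $u$, because each $\nu_h$ has mass one. Since $\psi\ge0$,
$$d(\nu_e,\omega)^2\le\sum_u\psi(\nu_e(u),\omega(u))\le\sum_{h\in\mathcal P}\sum_u\psi(\nu_h(u),\omega(u))\le2\sum_{h\in\mathcal P}d(\nu_h,\omega)^2.$$
By (2) and the triangle inequality, $d(\nu_h,\nu_{h'})^2=O(k^5I_i)$ for all cells $h,h'$ of the cycle. Substituting into (1) completes the proof. ∎

### 4.2 Padding Reduction

Let $f$ be the profile of a classical protocol of cost $C$. For a given $m$, let $J_v\sim\mathrm{Bin}(m,v/m)$.

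**Lemma 10.** *There is a number $1\le\Lambda=O(k^4\sqrt{C\log n})$ with the following property. Let $(e,\mathcal P,\chi)$ be a cycle, and let $M$ be a table of total at most $n$ with $M_h\ge m\ge1$ on $\mathcal P$. Then for $0\le v,v'\le m/(4k)$,*
$$|\mathbb Ef(M+J_v\chi)-\mathbb Ef(M+J_{v'}\chi)|\le\Lambda\,|\sqrt v-\sqrt{v'}|/\sqrt m.$$

*Proof.* Give the players $m$ samples from $P_\theta$, and let $W$ be their table. They exchange its margins with $O(k\log n)$ bits. The matrix $W-W_e\chi$ has these margins and is supported on $\mathcal P$, so both players know it. Its entries are at most $m$, so $M-(W-W_e\chi)$ is a table.

The players append a fixed pair of strings with this table and run the shuffled protocol. The combined table is $M+W_e\chi$, where $W_e\sim\mathrm{Bin}(m,\theta)$. Now apply Lemma 9. ∎

### 4.3 From Cycles to Thinned Tables

*Proof of Proposition 7.* Put $\zeta=c\rho\tau^2/k^8$ for a small constant $c$, and $\kappa=\zeta^2/\Lambda$. We show that $\delta=\kappa/k$ suffices. Use the notation of Lemma 5, and let $Z,Z'$ be independent thinnings of $N,N'$.

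Call a cell $e\notin T$ with $\Delta_e\neq0$ *large* if $|\Delta_e|\le\zeta N_e$, and *small* otherwise. Lemma 5 gives $|\Delta_e|\le2\kappa\sqrt{w_e\max(N_e,N'_e)}$. A small cell also has $\max(N_e,N'_e)\le2|\Delta_e|/\zeta$. Hence
$$
\begin{aligned}
&N_e\ge1/\zeta,\quad|\Delta_e|\le3\kappa\sqrt{N_ew_e}&&\text{for large }e,\\
&\max(N_e,N'_e)\le16\zeta^2w_e/\Lambda^2&&\text{for small }e.
\end{aligned}\tag{3}
$$
Call $h\in T$ *used* if it lies on the path of a large or small cell. Then $N_h\ge1/(3\kappa)\ge1/\zeta$.

For large $e$, put $u_e=\lfloor(1-\rho)\Delta_e\rfloor$, so that $|u_e|\le|\Delta_e|$. Define
$$V=Z+\sum_{e\text{ large}}u_e\chi_e-\sum_{e\text{ small}}Z_e\chi_e,\qquad V'=Z'-\sum_{e\text{ small}}Z'_e\chi_e.$$
We show that these moves barely change $\mathbb Ef$, and that $V$ and $V'$ have almost the same law.

Let $\mathcal E$ be the event that $Z_h,Z'_h\ge N_h/3$ for all large and all used cells $h$. By Chebyshev's inequality, it fails with probability $O(k^2\zeta)$. Each table to which we apply Lemma 10 differs from $Z$ or $Z'$ by $O(k^2\zeta N_h)$ on these cells. So on $\mathcal E$ it is nonnegative, and its used entries are at least $N_h/4$. Lemma 10 then applies to the cycle of $e$ with $m=\lfloor w_e/4\rfloor$. All binomial means below are $O(\zeta w_e)\le m/(4k)$, as that lemma requires.

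*Large cells.* Add the terms $u\chi=u_e\chi_e$ to $Z$ one at a time. The current matrix $H$ is a fixed translate of $Z$. Every cell $h$ on the cycle has $N_h\ge N_e$. By (F4), shifting $H$ by $j\chi$ changes its law by $O(k(1+|j|)/\sqrt{\rho N_e})$.

Let $v=\lfloor\zeta N_e\rfloor\ge|u|$. The variables $J_v$ and $J_{v+u}$, taken independent of $H$, have standard deviation at most $\sqrt{2v}$. So, with errors $O(k\sqrt{\zeta/\rho})$,
$$\mathbb Ef(H)\approx\mathbb Ef(H-v\chi+J_v\chi),\qquad\mathbb Ef(H+u\chi)\approx\mathbb Ef(H-v\chi+J_{v+u}\chi).$$
Apply Lemma 10 to $M=H-v\chi$ on $\mathcal E$. By (3), the two right sides differ by at most
$$\Pr[\neg\mathcal E]+\Lambda|u|/\sqrt{vm}=O(k^2\zeta+\Lambda\kappa/\sqrt\zeta)=O(k^2\zeta).$$

*Small cells.* Fix an outcome in $\mathcal E$, and clear the small cells one at a time. A nontrivial step passes from $M+u\chi$ to $M$, where $u\ge1$ is $Z_e$ or $Z'_e$. Let $v=u/\zeta$. By (3), $\Lambda\sqrt{(v+u)/m}=O(\sqrt\zeta)$. Lemma 10, with one of the two means equal to zero, gives
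$$f(M)\approx\mathbb Ef(M+J_{v+u}\chi),\qquad f(M+u\chi)\approx\mathbb Ef(M+(u+J_v)\chi),$$
with errors $O(\sqrt\zeta)$. The variables $J_{v+u}$ and $u+J_v$ have equal means. Their variances are at least $v/2$ and differ by at most $u$. By (F4), their laws are within $O(\sqrt\zeta)$. So the step changes $f$ by $O(\sqrt\zeta)$.

*Comparing $V$ and $V'$.* Condition on $Z_e,Z'_e$ for all small $e$. Then $V$ and $V'$ vanish on the small cells, and their other entries are independent translated binomials. The laws of $V_h$ and $V'_h$ can differ only if $h$ is large or used.

For such $h$, the standard deviations are $\Theta(\sqrt{\rho N_h})$, and their ratio is $1+O(\zeta)$. If $h$ is large, the means differ by at most $1$. If $h$ is used, the decomposition of $\Delta$ shows that they differ by
$$\sum_{e\text{ large}}\big((1-\rho)\Delta_e-u_e\big)\chi_e(h)+\sum_{e\text{ small}}\big((Z_e-\mathbb EZ_e)-(Z'_e-\mathbb EZ'_e)\big)\chi_e(h).$$
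Only cells with $w_e\le N_h$ contribute. By (3), the expected absolute value is $O(k^2(1+\zeta\sqrt{N_h}))$. Apply (F4), use $N_h\ge1/\zeta$, and sum over the cells. The laws of $V$ and $V'$ are within $O(k^4\sqrt{\zeta/\rho})$.

Adding the errors of the at most $2k^2$ moves gives $|g(N)-g(N')|=O(k^4\sqrt{\zeta/\rho})$. This is at most $\tau$ when $c$ is small. ∎

## 5 Quantum Lower Bound

In this section we prove Proposition 8. The outline follows [HY26]. The new point is the polynomial dependence on $k$ in Lemma 11.

### 5.1 Polynomial Approximation

Fix a cycle $(e,\mathcal P,\chi)$ and an integer $m\ge1$. For $j=0,\dots,m$, let $W_j=2m\mathbf 1_{\mathcal P}+j\chi$. Assume that the common total $s$ of these tables is at most $n$.

**Lemma 11.** *Let $f$ be the profile of a quantum protocol of cost $C$. Some polynomial in $j$ of degree $O(k^2(C+k\log n))$ is within $1/10$ of $f(W_j)$ for all $j=0,\dots,m$.*

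*Proof.* Discard the letters outside the cycle. The tables $W_j$ have common margins $r_a,r_b\in\{2m,4m\}$. Let $\mathcal X,\mathcal Y$ be the sets of strings with these letter counts. Let $\mu_j$ be the uniform distribution on pairs with table $W_j$, viewed as an $\mathcal X\times\mathcal Y$ matrix. Then $f(W_j)=\langle A,\mu_j\rangle$, where $A$ is the acceptance matrix.

A *$d$-junta* is a function on $\mathcal Y$ that depends on at most $d$ positions. Let $E_d$ be the orthogonal projection onto their span. Given $x$, the probability under $\mu_j$ of a pattern of $y$ on $d$ positions is
$$\prod_{a,b}(W_j(a,b))_{d_{ab}}\Big/\prod_a(r_a)_{d_a}.$$
Here $(\cdot)_l$ is the falling factorial, $d_{ab}$ counts the positions showing $(a,b)$, and $d_a=\sum_bd_{ab}$. Hence $\langle A,\mu_jE_d\rangle$ is a polynomial in $j$ of degree at most $d$. By (F1), it suffices to prove
$$\sqrt{|\mathcal X||\mathcal Y|}\;\|\mu_j(I-E_d)\|\le(s+1)^{2k}\Big(1-\frac1{16k^2}\Big)^d.\tag{4}$$

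For a complex $z$ with $|z|=1$, let $G_z(a,b)=z_{ab}W_j(a,b)/\sqrt{r_ar_b}$, where $z_{ab}=z$ at the cell $e$ and $z_{ab}=1$ elsewhere. For vectors $\varphi,\psi$, put $v_a=\varphi_a/\sqrt{r_a}$ and $v_b=\psi_b/\sqrt{r_b}$. Then
$$\|\varphi\|^2+\|\psi\|^2-2\,\mathrm{Re}\,\varphi^*G_z\psi=\sum_{a,b}W_j(a,b)|v_a-z_{ab}v_b|^2\ge m\sum_{(a,b)\in\mathcal P}|v_a-v_b|^2.\tag{5}$$
So the largest singular value of $G_z$ is at most $1$.

To bound the second singular value $\sigma_2$, choose a nonzero combination $(\varphi,\psi)$ of the top two singular pairs for which $v$ vanishes at one end of $\mathcal P$. Summing along the path and using Cauchy–Schwarz gives
$$\|\varphi\|^2+\|\psi\|^2\le16k^2m\sum_{(a,b)\in\mathcal P}|v_a-v_b|^2.$$
The left side of (5) is at most $(1-\sigma_2)(\|\varphi\|^2+\|\psi\|^2)$. Hence $\sigma_2\le1-1/(16k^2)$.

Let $\phi$ be orthogonal to all $d$-juntas, and extend it by zero outside $\mathcal Y$. Expand it in tensor products of right singular vectors of $G_z$. Consider a product in which at most $d$ factors differ from the top vector. On $\mathcal Y$ it is a $d$-junta, because the letters at those positions determine the letter counts at the others. So $\phi$ has no component along it, and $\|G_z^{\otimes s}\phi\|\le\sigma_2^d\|\phi\|$.

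Finally, restrict $z^{-j}G_z^{\otimes s}$ to $\mathcal X\times\mathcal Y$ and average over the unit circle. Only pairs with table $W_j$ survive. With $P=W_j/s$ and its marginals $P_X,P_Y$, the entry of such a pair is
$$\frac{P^{\otimes s}(x,y)}{\sqrt{P_X^{\otimes s}(x)P_Y^{\otimes s}(y)}}.$$
The denominator is constant and at most $(|\mathcal X||\mathcal Y|)^{-1/2}$. The table $W_j$ is a most likely table under $P^{\otimes s}$, so its probability is at least $(s+1)^{-2k}$. The average therefore equals $\lambda\sqrt{|\mathcal X||\mathcal Y|}\,\mu_j$ for some $\lambda\ge(s+1)^{-2k}$. Applying it to $\phi$ proves (4). ∎

### 5.2 Cycle Reduction

*Proof of Proposition 8.* Let $\kappa=k\delta$ be at most a small constant times $k^{-2}$, and suppose $|f(N)-f(N')|>\tau$. Pass from $N$ to $N'$ by adding the terms $\Delta_e\chi_e$ of Lemma 5 one at a time. Each tree entry stays at least $N_h/2$.

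Some step changes $f$ by more than $\tau/k^2$. Write its two tables as $M$ and $M+u\chi_e$, where $u=|\Delta_e|$ and $M_e=\min(N_e,N'_e)\le w_e$. Set $m=\lfloor w_e/6\rfloor$ and $j=\min(M_e,\lfloor m/4\rfloor)$. Since $1\le u\le3\kappa w_e$, the number $m$ is large, $j+u\le m/2$, and $j=\Omega(M_e)$. Consequently,
$$\sqrt{j+u}-\sqrt j=O\big(\sqrt{M_e+u}-\sqrt{M_e}\big)=O(\kappa\sqrt m).$$

The matrix $M-W_j$ is a table. Define a new protocol that appends strings with this table and runs the shuffled protocol $O(k^4/\tau^2)$ times. By thresholding the number of acceptances, it accepts $W_j$ with probability at most $1/10$ and $W_{j+u}$ with probability at least $9/10$. Lemma 11 and (F2) give
$$1/\kappa=O(k^6C/\tau^2+k^3\log n).$$
This is a contradiction once $1/\delta$ exceeds a large constant times $k^7C\log n/\tau^2$. ∎

## 6 Distribution Testing Reduction

We now derive Theorems 1–3. In each proof, $\Pi$ is an optimal protocol for the right side of the inequality.

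*Proof of Theorem 3.* Shuffling independent pairs does not change their law. So the bound on $R$ is Part 2 of Theorem 4.

For the bound on $Q$, extend $\Pi$ to strings of length at most $t'$ by running it on the first $t$ positions. On shorter strings it answers arbitrarily. Thin at rate $\rho=\eta^3$. By Markov's inequality, fewer than $t$ pairs survive with probability at most $\rho t'/(t'-t)\le2\eta^2$. Otherwise $\Pi$ receives $t$ independent pairs from the correct distribution. Apply Part 1 of Theorem 4 with $\tau=\eta/2$. ∎

For the other two theorems, let $\Pi^{\rm occ}$ be the following protocol on strings of counts. Each player pads the string with zeros to length $n$ and reads it as a multiset over $[n]$. The player orders this multiset at random and keeps the first $t$ elements, filling in arbitrarily if there are too few. The players then run $\Pi$. Shuffling the strings of counts only relabels the two distributions.

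*Proof of Theorem 2.* Use the occurrence vectors as inputs, with counts capped at $O(L+\log(n/\eta))$. By a Chernoff bound, the cap matters with probability at most $\eta/10$. By label invariance, the shuffled $\Pi^{\rm occ}$ has error at most $\gamma+\eta/10$. Part 2 of Theorem 4 gives the first claim.

For the second claim, take $t'$ samples and thin at rate $\eta^3$. Each sample is lost with probability $\eta^3$. By Markov's inequality, both players keep at least $t$ samples except with probability $4\eta^2\le\eta/5$. Given the surviving set $S$ and the numbers of surviving samples, those samples are independent draws from $p$ and $q$ conditioned on $S$. So the thinned $\Pi^{\rm occ}$ has error at most $\gamma+\eta/2+\eta/5+\eta/10$. Apply Part 1 of Theorem 4 with $\tau=\eta/10$. ∎

Let us check the claim about closeness testing made after Theorem 2. Except with probability $2\eta^2+4\eta^3\le\eta/2$, the deleted elements carry at most an $\eta/2$ fraction of $\|p-q\|_1$, and at most half of each distribution. Conditioning preserves $p=q$. In general, the conditioned distributions are at distance at least
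$$\|(p-q)\mathbf 1_S\|_1-|p(S)-q(S)|\ge(1-\eta)\|p-q\|_1.$$

*Proof of Theorem 1.* Let $\xi=\eta/100$. If $t\le\xi^{-3}$, Alice sends her samples and Bob simulates $\Pi$ alone. Assume $t>\xi^{-3}$. We describe Alice's side; Bob's is the same.

*Encoding the samples.* Alice takes two batches of samples, of independent Poisson sizes with means $t_1=\eta t/4$ and $t_2=(1+\eta/2)t$. By Chebyshev's inequality, her $t'$ samples suffice except with probability $\xi$. We analyze the procedure as if they always did. The counts $X^1_i\sim\mathrm{Poi}(t_1p_i)$ and $X^2_i\sim\mathrm{Poi}(t_2p_i)$ are then all independent.

Let $B$ be a large constant times $\xi^{-2}\log(n/\xi)$. Call $i$ *heavy* if $X^1_i\ge B$, and *light* otherwise. By Chernoff bounds, except with probability $\xi$, every heavy $i$ has $X^1_i\in(1\pm\xi)t_1p_i$ and every light $i$ has $t_1p_i\le2B$. Except with a further probability $\xi$, every light $i$ has $X^2_i\le B/\xi$.

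Alice's letter at position $i$ records whether $i$ is heavy, together with one number:

- if $i$ is light, the count $X^2_i$, capped at $\lceil B/\xi\rceil$;
- if $i$ is heavy, the count $X^1_i$ rounded down to a power of $1+\xi$, which we write as $t_1\tilde p_i$.

The alphabet has size $k=(\log(nt)/\eta)^{O(1)}$. For the analysis, put $\tilde p_i=p_i$ for light $i$. Then $\|\tilde p-p\|_1\le2\xi$.

*A protocol on the encoding.* Define $\Pi'$ as follows. Each player replaces every heavy letter by a fresh count, drawn in Alice's case from $\mathrm{Poi}(t_2\tilde p_i)$. The players then run $\Pi^{\rm occ}$. This has the same cost as $\Pi$. We claim that both the shuffled and the $\xi^2$-thinned version of $\Pi'$ solve $\mathcal T$ with error at most $\gamma+10\xi$.

Let $S$ be the set of surviving positions, with $S=[n]$ in the shuffled case. By Markov's inequality, $p(S)\ge1-\xi$ except with probability $\xi$. Then $\|\tilde p\,\mathbf 1_S-p\|_1\le3\xi$, so the distribution $p^*=\tilde p\,\mathbf 1_S/\tilde p(S)$ is within $6\xi$ of $p$.

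Condition on the first batches, on $S$ and on the shuffle. Without the cap, Alice's counts are those of a Poisson number of independent samples from a relabeling of $p^*$. This number has mean at least $t_2(1-3\xi)\ge(1+\eta/4)t$. It is therefore at least $t$ except with probability $\xi$.

Thus, up to five failure events of probability $\xi$ per player, $\Pi$ receives $t$ independent samples from each of $p^*$ and $q^*$, under a common relabeling. If $(p,q)\in\mathcal T_b$, this pair lies in $\mathcal T_b^\eta$, since $12\xi\le\eta$ and $\mathcal T$ is label-invariant. This proves the claim.

Applying the two parts of Theorem 4 to $\Pi'$, with $\tau=\xi$, gives the two inequalities. ∎

## A Limits of the Square-Root Law

**The speedup needs slack in the promise.** Let $p$ and $q$ be uniform on sets of size $n/2$, and ask whether these sets share $n/4$ or $n/4-1$ elements. With $t=O(n\log n)$ samples the players learn their sets, so $n$ bits suffice. Conversely, the sets let them generate samples, so $\Omega(n)$ qubits are needed by [BCLMS20, Theorem 5]. This task is label-invariant and has $L=O(\log n)$.

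**Large domains need symmetry.** Take any communication problem and an error-correcting code $E$ of constant rate and constant relative distance. Represent an input $x$ by the uniform distribution on the pairs $(i,E(x)_i)$. Polynomially many samples determine $x$, even after a small perturbation of this distribution. So without label invariance, tolerant tasks include problems with no quantum advantage and problems with an exponential one [Raz99]. Taking the product of the two players' distributions shows that Theorem 3 needs a factor $k^{\Omega(1)}$ in both directions.

**In the paired model, symmetry does not suffice.** Consider testing whether a distribution on $\mathbb Z_k\times\mathbb Z_k$ is a product or is $1/6$-far from every product. With $t=k^2$ samples, $\tilde O(\sqrt k)$ bits suffice [AMN19]. A square-root law would predict $\tilde O(k^{1/4})$ qubits.

**Proposition 12.** *For even $k$ and any number of samples, this task requires $\Omega(k^{1/3})$ qubits.*

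*Proof.* Given $h:[k]\to\mathbb Z_k$, let $P_h$ be the law of $(a,a+z)$, where $a$ is uniform. Independently, $z$ is uniform with probability $1/2$, and otherwise equals $h(i)$ for a uniform $i$.

If $h$ is one-to-one, $P_h$ is a product. If $h$ is two-to-one, $P_h$ is at $l_1$-distance $1/2$ from the product of its marginals, and hence at least $1/6$ from every product.

Write $kP_h=J+D_h$, where $J$ projects onto the constant vectors. Then $JD_h=D_hJ=0$ and $\|D_h\|\le1/2$. The entries of $D_h$ are affine in the indicators $[h(i)=j]$. The terms in the expansion of $(J+D_h)^{\otimes t}$ act on orthogonal subspaces, so those with more than $d$ factors $D_h$ have total spectral norm at most $2^{-d}$.

By (F1), for every $h$, the acceptance probability of a protocol of cost $C$ is within $1/100$ of one fixed polynomial of degree $O(C)$ in the indicators. A polynomial that is bounded on all $h$, and separates one-to-one from two-to-one functions by a constant, has degree $\Omega(k^{1/3})$ [AS04, Kut05]. ∎
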